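# How Far MAP Inference Can Go in Computing the Modes of a Graph-Cut Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The *M-Modes* problem asks for the $M$ most probable labelings that are locally optimal within Hamming distance $\delta$. Chen et al. (2013) proposed to solve it on general graphs by a sequence of MAP inferences. We determine how far this can go for binary attractive pairwise models on $n$ variables, where the MAP itself takes one graph cut. The radius $\delta$ is part of the input.

With polynomially many calls to a general MAP oracle, one can find a second mode whenever there is one. Its energy gap to the MAP is within a factor $n/(\delta+1)$ of the best possible. We show that achieving the factor $(n/(\delta+1))^{1-\varepsilon}$ is $\Sigma_2^p$-hard for every fixed $\varepsilon\in(0,1)$. Deciding whether a third mode exists is $\Sigma_2^p$-complete. If one repulsive edge is allowed, so is deciding whether a second mode exists. All three lower bounds hold on the 8-connected pixel grid. Hence no polynomial-time algorithm solves these tasks, even with exact MAP inference on arbitrary models for free, unless the polynomial hierarchy collapses.

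## 1 Introduction

Many methods that draw several predictions from a graphical model are built on a MAP solver. The $M$ best labelings can be found by repeated MAP calls with some variables clamped (Lawler, 1972). M-Diverse makes one call per prediction, with modified unary terms (Batra et al., 2012). Such methods run in polynomial time on the graph-cut models used in image segmentation.

Chen et al. (2013) suggested predicting the $M$ most probable *modes* instead, and gave algorithms for chains and junction chains. For loopy graphs they named two possible routes. One is to alternate between minimizing the energy and forbidding local patterns. The other, raised in their conclusion, is to reduce the problem to a sequence of MAP inferences, as M-Diverse does.

An NP-hardness proof would not rule out such a reduction, because MAP inference is itself NP-hard. We therefore allow the algorithm exact MAP calls on any pairwise model that it can write down. For graph-cut models with $\delta$ in the input, we obtain the following picture, where $R=n/(\delta+1)$.

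| Task | Complexity |
|---|---|
| Find the best mode | one graph cut (classical) |
| Decide whether there is a second mode | coNP-complete (Theorem 8a) |
| Approximate its energy gap within $R$ | $O(n^2)$ MAP calls (Theorem 3) |
| Approximate its energy gap within $R^{1-\varepsilon}$ | $\Sigma_2^p$-hard (Theorem 7) |
| Decide whether there is a third mode | $\Sigma_2^p$-complete (Theorem 8b) |

Thus passing from $M=1$ to $M=2$ raises the complexity by two levels of the polynomial hierarchy. Unless the hierarchy collapses, neither route always finishes in polynomially many rounds, even if every minimization is free.

**Related Work.** Later M-Modes algorithms treat trees (Chen et al., 2014) and use heuristic search and tree decompositions on loopy graphs (Chen et al., 2016, 2018). They give no polynomial bound for grids with growing $\delta$. For binary submodular energies, Kirillov et al. (2016) showed that jointly optimal Hamming-diverse labelings can be read off from a parametric minimization. Our algorithm starts from the same parametric family. What is new is its guarantee for modes.

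The closest hardness results that we know of concern a fixed radius and stay within NP. Kobayashi et al. (2025) showed that finding two local optima is NP-hard for independent set, Max Cut and related problems. The NP-complete satisfactory partition problem (Bazgan et al., 2006) asks, in our terms, for a third single-flip local minimum of a cut function, with ties allowed.

Our reductions start from the $\Sigma_2^p$-hard gap problem for monotone set families due to Umans (1999) and Ta-Shma et al. (2007). The main new step is to realize such a family *exactly* as the set of non-MAP modes of an attractive model. Dick and Umans (2009) previously matched a $\Sigma_2^p$ inapproximability factor by an NP-oracle algorithm, for a variant of DNF minimization.

## 2 M-Modes with a MAP Oracle

Let $V=\{1,\dots,n\}$. We identify a labeling $x\in\{0,1\}^V$ with the set $X=\{v:x_v=1\}$. An energy on a graph $(V,\mathcal E)$ has the form

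$$f(x)=\sum_{v\in V}a_vx_v-\sum_{uv\in\mathcal E}w_{uv}x_ux_v, \tag{1}$$

with integer coefficients written in binary. It defines the distribution $P(x)\propto e^{-f(x)}$.

An edge is *repulsive* if $w_{uv}<0$. If no edge is repulsive, we call $f$ a *graph-cut energy*. Equivalently, it is a sum of unary terms and nonnegatively weighted Potts terms $[x_u\ne x_v]$. Such an energy is minimized by one graph cut, also when some variables are clamped (Greig et al., 1989). It is submodular:

$$f(X\cup Z)+f(X\cap Z)\le f(X)+f(Z). \tag{2}$$

Like Chen et al. (2013), we assume that distinct labelings have distinct energies. This can be enforced by replacing $f$ with

$$2^nf(x)+\sum_{v\in V}2^{v-1}x_v, \tag{3}$$

which preserves all strict inequalities and the signs of all edges. In decision problems, ties are broken in this way.

**Definition 1.** *Let $1\le\delta<n$. A labeling $X$ is a* mode *if $f(X)\le f(Z)$ for every $Z$ within Hamming distance $\delta$ of $X$.*

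**Problem 1 (M-Modes).** *Given $f$, $\delta$ and $M$, return the $M$ modes of lowest energy, or all modes if there are fewer.*

The best mode is the MAP labeling $X^*$. We measure any other labeling by its *gap*

$$\Delta(X)=f(X)-f(X^*)=\log\frac{P(X^*)}{P(X)}.$$

We write $\Delta_2$ for the gap of the second best mode, if there is one, and put $R=n/(\delta+1)$.

**Definition 2.** *A* MAP-oracle algorithm *is a deterministic polynomial-time algorithm that may, in one step, obtain the lexicographically first minimizer of any explicitly tabulated pairwise energy. The queried energy may have any graph, label sets and potentials.*

This covers clamping, modified unary terms, auxiliary variables and expansion moves (Boykov et al., 2001). An NP oracle can simulate a MAP call by binary search. So a MAP-oracle algorithm for a $\Sigma_2^p$-hard problem would give $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, and the polynomial hierarchy would collapse to $\mathrm P^{\mathrm{NP}}$. Recall that deciding quantified Boolean formulas $\exists\sigma\,\forall\tau\,\varphi(\sigma,\tau)$ is $\Sigma_2^p$-complete (Stockmeyer, 1976).

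## 3 Algorithm for Two Modes

In this section $f$ is a graph-cut energy on an arbitrary graph. We show that a single graph cut encloses all modes of small gap, and that a suitable descent from this enclosing set never discards them.

Among the labelings within distance $\delta$ of $X$, let $\mathrm{down}(X)$ be the best subset of $X$ and $\mathrm{up}(X)$ the best superset. We call $X$ *down-stable* if $\mathrm{down}(X)=X$, and *up-stable* if $\mathrm{up}(X)=X$. The next lemma extends to radius $\delta$ some familiar facts about single flips (see Iyer et al., 2013).

**Lemma 1 (One-Sided Moves).**

*(a) A labeling is a mode iff it is down-stable and up-stable.*

*(b) Let $Z\subseteq X$ with $|X\setminus Z|\le\delta$, and suppose that $Z$ minimizes $f$ among the sets between $Z$ and $X$. Then every mode contained in $X$ is contained in $Z$. This applies in particular to $Z=\mathrm{down}(X)$.*

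*(c) If $X$ is down-stable, then so is $\mathrm{up}(X)$.*

*Proof.* (a) A mode is clearly stable in both directions. Conversely, let $X$ be stable in both directions and let $Z$ be within distance $\delta$. Then $f(X\cup Z)\ge f(X)$ and $f(X\cap Z)\ge f(X)$, so (2) gives $f(Z)\ge f(X)$.

(b) Let $Y\subseteq X$ be a mode. Since $|Y\setminus Z|\le\delta$, we have $f(Y\cap Z)\ge f(Y)$. By (2), $f(Y\cup Z)\le f(Z)$. The set $Y\cup Z$ lies between $Z$ and $X$, and energies are distinct, so $Y\cup Z=Z$.

(c) Put $X^+=\mathrm{up}(X)$, and let $Z\subseteq X^+$ with $|X^+\setminus Z|\le\delta$. The choice of $X^+$ gives $f(X\cup Z)\ge f(X^+)$. Down-stability gives $f(X\cap Z)\ge f(X)$. By (2), $f(Z)\ge f(X^+)$. □

Starting from a set $U$, apply $\mathrm{down}$ until nothing changes, and then apply $\mathrm{up}$ until nothing changes. Each phase takes at most $n+1$ steps. Call the result $\mathrm{settle}(U)$. Lemma 1 gives the following.

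**Corollary 1.** *The set $\mathrm{settle}(U)$ is a mode of energy at most $f(U)$. It contains every mode that is contained in $U$.*

For $\lambda\ge0$, let $U_\lambda$ be the largest minimizer of $f(U)-\lambda|U|$ over $U\supseteq X^*$. It exists because, by (2), the minimizers are closed under union. Up to a constant, the objective is $f(U)-\lambda\,\mathrm{d_H}(U,X^*)$, where $\mathrm{d_H}$ is the Hamming distance. So $U_\lambda$ is the result of a one-sided M-Diverse step.

**Lemma 2 (Enclosing the Modes).** *The set $U_\lambda$ contains every mode $Y$ with $\Delta(Y)\le\lambda(\delta+1)$. Moreover, $\Delta(U_\lambda)\le\lambda n$.*

*Proof.* Write $U=U_\lambda$ and $j=|Y\setminus U|$. By (2),

$$f(Y\cup U)-f(U)\le f(Y)-f(Y\cap U).$$

If $j\le\delta$, the right side is at most $0$, because $Y$ is a mode. If $j\ge\delta+1$, it is at most $\Delta(Y)\le\lambda j$. In both cases $Y\cup U$ is also a minimizer, so $Y\subseteq U$. Comparing $U$ with $X^*$ gives $\Delta(U)\le\lambda|U\setminus X^*|\le\lambda n$. □

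**Theorem 3.** *There is a MAP-oracle algorithm that, given a graph-cut energy and $\delta$, either reports correctly that $X^*$ is the only mode, or returns a mode $X\ne X^*$ with $\Delta(X)\le R\,\Delta_2$. It makes $O(n^2)$ oracle calls. For fixed $\delta$ it needs no oracle.*

*Proof.* The sets $U_\lambda$ are nested, so at most $n+1$ of them are distinct. All can be computed in polynomial time by parametric maximum flow (Gallo et al., 1989). Take the modes $\mathrm{settle}(U_\lambda)$ as candidates. Obtain further candidates by running the same procedure with the labels $0$ and $1$ exchanged, which again gives a graph-cut energy. Return the best candidate other than $X^*$. If there is none, report that $X^*$ is the only mode.

Suppose that a second best mode $Y$ exists. After exchanging the labels if necessary, $Y\not\subseteq X^*$. Take $\lambda=\Delta_2/(\delta+1)$. By Lemma 2 and Corollary 1, $\mathrm{settle}(U_\lambda)$ contains $Y$, and so differs from $X^*$. Its gap is at most $\lambda n=R\,\Delta_2$.

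There are $O(n^2)$ evaluations of $\mathrm{down}$ and $\mathrm{up}$, and each is one MAP call. Indeed, clamp the variables that may not change. Then add a chain of variables with labels in $\{0,1\}\times\{0,\dots,\delta\}$, where the $i$-th records $x_i$ and the number of changes among $x_1,\dots,x_i$. Large unary and pairwise penalties enforce this meaning. For fixed $\delta$, one can enumerate the $O(n^\delta)$ possibilities instead. □

## 4 Models with Prescribed Modes

We now build energies whose modes we can list completely. We first let variables count with different sizes in the Hamming distance. Afterwards we remove the sizes by drawing the model on a grid.

### 4.1 Variables of Two Sizes

Fix an integer $k\ge2$. A *sized model* is an integer quadratic energy in binary variables, each of which is *light* (size $1$) or *heavy* (size $k$). A *move* flips a nonempty set of variables of total size at most $k$. So it flips either one heavy variable or at most $k$ light ones.

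A labeling is *strict* if every move raises the energy, and *improvable* if some move lowers it. The model *realizes* a set of labelings if these are strict and all others are improvable. This property is unaffected by tie-breaking.

Let $\psi(z,y)$ be a satisfiable 3-CNF formula with $k$ clauses and distinguished variables $z_1,\dots,z_N$, where $N\ge1$. Write $[N]=\{1,\dots,N\}$ and define

$$\mathcal F_\psi=\{S\subseteq[N]:\ \text{no satisfying assignment of }\psi\text{ has }z_i=1\text{ for all }i\in S\}.$$

Let $H$ be the clique graph of Karp (1972). Its vertices are the at most $3k$ literal occurrences in $\psi$. Two are adjacent if they lie in different clauses and are not complementary. Let $B_i$ be the set of occurrences of $\neg z_i$, and put $B_S=\bigcup_{i\in S}B_i$. A $k$-clique is a consistent choice of one literal from each clause. Hence

$$S\notin\mathcal F_\psi\iff H\text{ has a }k\text{-clique disjoint from }B_S. \tag{4}$$

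We use a light variable $x_v$ for each vertex $v$ of $H$. Put $D=\{v:x_v=0\}$, and let $e(D)$ be the number of edges of $H$ inside $D$. We also use heavy variables $t$ and $p_i,q_i$ for $i\in[N]$. With $b=10(N+k)$, $g=b(k-1)$ and an integer $C\ge0$, define

$$
\begin{aligned}
E_C={}&g(1-t)+(2gt-1)|D|-4b\,e(D)+(k+1)\sum_i p_i\,|D\cap B_i|\\
&+\sum_i\Big(C\max(p_i,q_i)+|p_i-q_i|+4(1-t)(p_i+q_i)\Big).
\end{aligned}\tag{5}
$$

The pair $(p_i,q_i)$ stores whether $i\in S$. It keeps its value because no move can flip both halves. The light variables search for a clique as in (4). If they find one, the trigger $t$ switches off, and this erases everything.

Let $\mathbf 0$ and $\mathbf 1$ be the constant labelings. Since $\psi$ is satisfiable, $H$ has at least $k(k-1)/2$ edges. Therefore

$$E_C(\mathbf 0)\le g-2bk(k-1)\le-3g. \tag{6}$$

The value $E_C(\mathbf 0)$ does not depend on $C$, and we put $C^*=-E_C(\mathbf 0)$. For an integer $0\le m<N$ and two further heavy variables $u,r$, define

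$$
\begin{aligned}
F_1&=E_{C^*},\\
F_2&=E_0+u\Big(4m+2-2\sum_i(p_i+q_i)\Big),\\
F_3&=F_2-2g\,u(1-t)+(1-r)\big(1+4gu-6g(1-t)\big).
\end{aligned}
$$

The variable $u$ detects that more than $m$ pairs are on. In $F_2$ it then switches all pairs on. In $F_3$ it switches the trigger off, and $r$ serves to reset $u$ afterwards.

Expand these energies using $\max(p,q)=p+q-pq$ and $|p-q|=p+q-2pq$. Every quadratic monomial has a nonpositive coefficient, except for $2g\,ut$ in $F_3$. So $F_1$ and $F_2$ have no repulsive edge, and $F_3$ has exactly one.

For $S\subseteq[N]$, let $X_S$ be the labeling with $t=1$, $D=\emptyset$ and $p_i=q_i=[i\in S]$. Where $u$ and $r$ are present, it has $u=0$ and $r=1$.

**Lemma 4 (Prescribed Modes).** *Each of $F_1,F_2,F_3$ has $\mathbf 0$ as its unique minimizer. Moreover:*

*(a) $F_1$ realizes $\{\mathbf 0\}\cup\{X_S:S\in\mathcal F_\psi\}$, and $F_1(X_S)-F_1(\mathbf 0)=C^*(|S|+1)$.*

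*(b) If $[N]\in\mathcal F_\psi$, then $F_2$ realizes $\{\mathbf 0,\mathbf 1\}\cup\{X_S:S\in\mathcal F_\psi,\ |S|\le m\}$.*

*(c) $F_3$ realizes $\{\mathbf 0\}\cup\{X_S:S\in\mathcal F_\psi,\ |S|\le m\}$.*

*Proof.* We treat the three energies together, reading $u=0$ in $F_1$. In Steps 1–3 we consider a labeling that is not improvable.

*Step 1: in $F_3$ we have $r=t$.* The coefficient of $1-r$ is positive if $t=1$, and at most $1-2g<0$ if $t=0$. This forces $r=t$. Note that $F_3-F_2$ equals $0$ when $t=r=1$, and equals $2gu+1-6g$ when $t=r=0$.

*Step 2: if $t=0$, the labeling is $\mathbf 0$.* Suppose that some $p_i$ or $q_i$ is on, and switch it off. The last term of (5) drops by $4$. The term $|p_i-q_i|$ rises by at most $1$, the term of $F_2$ containing $u$ rises by at most $2$, and no other term rises. This is an improvement, so all $p_i$ and $q_i$ are off.

Now switching off $u$ would gain at least $4m+2$. Switching off any $x_v$ would gain at least $1$. So these variables are off as well.

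*Step 3: if $t=1$, the labeling is some $X_S$, or it is $\mathbf 1$ and the energy is $F_2$.* Switching off $t$ changes $F_1$ and $F_2$ by

$$g-2g|D|+4\sum_i(p_i+q_i). \tag{7}$$

It changes $F_3$ by this amount minus $2gu$. The last term of (7) is at most $8N<g$. Hence $D=\emptyset$, and in $F_3$ also $u=0$.

If $u=0$ and $p_i\ne q_i$, switching off the one that is on gains $C+1$. So for $u=0$ the labeling is some $X_S$.

If $u=1$, the energy is $F_2$ and $C=0$. Switching on any $p_i$ or $q_i$ then changes the energy by at most $1-2<0$. So the labeling is $\mathbf 1$.

*Step 4: which of these labelings are strict.* At $X_S$, switching off a set $D$ of light variables with $1\le|D|\le k$ changes the energy by

$$2b\big(|D|(k-1)-2e(D)\big)-|D|+(k+1)|D\cap B_S|. \tag{8}$$

The integer $|D|(k-1)-2e(D)$ is nonnegative, and it vanishes exactly when $D$ is a $k$-clique. Since $2b>k$, the change (8) is negative if $D$ is a $k$-clique disjoint from $B_S$, and positive otherwise. By (4), all light moves raise the energy if $S\in\mathcal F_\psi$. If $S\notin\mathcal F_\psi$, some light move lowers it.

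The heavy moves at $X_S$ change the energy as follows.

| Flipped variable | Change |
|---|---|
| $t$ | $g+8\lvert S\rvert$ |
| $p_i$ or $q_i$ | $1$ if $i\in S$, and $C+1$ otherwise |
| $u$ (in $F_2,F_3$) | $4(m-\lvert S\rvert)+2$ |
| $r$ (in $F_3$) | $1$ |

All are positive, except that the change for $u$ is negative when $|S|>m$. So the labelings $X_S$ listed in the lemma are strict, and the other $X_S$ are improvable.

At $\mathbf 1$ in $F_2$, light moves obey (8) with $S=[N]$. Flipping $t$ costs $g+8N$, flipping $p_i$ or $q_i$ costs $3$, and flipping $u$ costs $4(N-m)-2>0$. So $\mathbf 1$ is strict if $[N]\in\mathcal F_\psi$.

*Step 5: the labeling $\mathbf 0$.* A global minimizer is not improvable, so it is among the labelings found in Steps 2 and 3. The energy of $X_S$ is $C|S|\ge0$, and $F_2(\mathbf 1)=4m+2-4N>-g$. By (6) and Step 1, all three energies are at most $-3g$ at $\mathbf 0$. Thus $\mathbf 0$ is the unique minimizer, and in particular it is strict. The formula in (a) follows from $F_1(\mathbf 0)=-C^*$. □

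### 4.2 Drawing the Model on a Grid

In the *8-connected grid*, each pixel is adjacent to its horizontal, vertical and diagonal neighbors. We replace each variable by a strongly coupled region of pixels. This is the standard minor-embedding technique for Ising models (Choi, 2008). Here the areas must also be proportional to the sizes, and the embedding must create no new modes.

**Lemma 5 (Grid Embedding).** *Let $F$ be a sized model of total size $W>k$ that realizes a set $\mathcal M$ and has unique minimizer $\mathbf 0$. In time polynomial in $W$ and the length of $F$, one can construct an energy $f$ with distinct values on the 8-connected $W\times W$ grid such that, for $\delta=kW$ and $n=W^2$:*

*(a) $f$ has as many repulsive edges as $F$;*

*(b) the modes of $f$ are in bijection with $\mathcal M$;*

*(c) if $X\in\mathcal M$ and $\gamma=F(X)-F(\mathbf 0)$, the corresponding mode has gap in $[2^n\gamma,\,2^n(\gamma+1))$.*

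*Proof.* Odd–even transposition sort orders any list of $W$ items in $W$ rounds, each of which exchanges disjoint pairs of neighbors (Knuth, 1998, Section 5.3.4). Run it on the reversed list. Write the list as it stands before round $j$ into column $j$ of the grid.

Call the $W$ pixels holding one item a *wire*. An item moves by at most one row per round, so each wire is connected. Every two items are exchanged in some round, so every two wires contain adjacent pixels.

Give each variable as many wires as its size, and call their union its *region*. The regions partition the grid, are connected, and are pairwise adjacent. A variable of size $s$ receives exactly $sW\le\delta$ pixels.

Drop the constant term of $F$. Place each linear monomial on one pixel of its region, and each quadratic monomial on one edge between its two regions. Let $J$ be one more than the sum of the absolute values of their coefficients. On every edge inside a region, add a Potts term of weight $J$. Call the resulting energy $f_0$.

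If a labeling is not constant on some region, set that region to $0$. This flips at most $\delta$ pixels. The Potts terms drop by at least $J$, and the other terms change by less than $J$ in total. So $f_0$ strictly decreases. The same comparison shows that such a labeling has higher energy than every labeling that is constant on all regions.

On labelings that are constant on all regions, $f_0$ agrees with $F-F(\mathbf 0)$. Two distinct such labelings are within distance $kW$ exactly when they differ by a move.

Thus the members of $\mathcal M$ give strict local minima of $f_0$, and every other labeling has a strictly better neighbor. Let $f$ arise from $f_0$ by (3). This proves (a) and (b). The added sum in (3) lies in $[0,2^n)$ and vanishes at $\mathbf 0$, which proves (c). □

The models of Lemma 4 have at most $3k$ light and $2N+3$ heavy variables. Their grid versions therefore satisfy

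$$R\le W/k\le 2N+6. \tag{9}$$

This bound does not depend on the length of $\psi$, which is what allows the lower bound to match Theorem 3.

## 5 Lower Bounds for Grids

We need the following form of the gap theorem of Umans (1999) and Ta-Shma et al. (2007). Appendix A derives it with the exact parameters used here.

**Lemma 6.** *Fix $\varepsilon\in(0,1)$. From a formula $\Phi=\exists\sigma\,\forall\tau\,\varphi(\sigma,\tau)$ one can compute in polynomial time a satisfiable 3-CNF formula $\psi$ with $N$ distinguished variables, and an integer $0\le m<N$, such that $[N]\in\mathcal F_\psi$ and:*

*(a) if $\Phi$ is true, some $S\in\mathcal F_\psi$ has $|S|\le m$;*

*(b) if $\Phi$ is false, every $S\in\mathcal F_\psi$ has $|S|>(m+2)(2N+6)^{1-\varepsilon}$.*

By repeating a clause, we may always assume that $\psi$ has at least two clauses.

**Theorem 7.** *Fix $\varepsilon\in(0,1)$. Suppose we are given a graph-cut energy on a square 8-connected grid, a radius $\delta$ for which it has at least two modes, and an integer $T>0$. It is $\Sigma_2^p$-hard to distinguish $\Delta_2\le T$ from $\Delta_2>R^{1-\varepsilon}T$.*

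*Proof.* Apply Lemma 6, form $F_1$, and embed it by Lemma 5. By Lemma 4(a), the modes other than the MAP correspond to the members of $\mathcal F_\psi$. There is at least one, since $[N]\in\mathcal F_\psi$. Put $T=2^nC^*(m+2)$.

If $\Phi$ is true, then
$$\Delta_2<2^n\big(C^*(m+1)+1\big)\le T.$$

If $\Phi$ is false, then by (9)
$$\Delta_2>2^nC^*(m+2)(2N+6)^{1-\varepsilon}\ge R^{1-\varepsilon}T.\qquad\square$$

For a third mode, or with one repulsive edge, even existence is hard.

**Theorem 8.** *With $\delta$ part of the input, the following hold both on arbitrary graphs and on square 8-connected grids.*

*(a) Deciding whether a graph-cut energy has at least two modes is coNP-complete.*

*(b) Deciding whether a graph-cut energy has at least three modes is $\Sigma_2^p$-complete.*

*(c) Deciding whether an energy with one repulsive edge has at least two modes is $\Sigma_2^p$-complete.*

*Proof.* The problems in (b) and (c) lie in $\Sigma_2^p$: guess the distinct labelings and quantify universally over their neighbors. For hardness, apply Lemma 6 with $\varepsilon=1/2$. Then $\Phi$ is true iff some $S\in\mathcal F_\psi$ has $|S|\le m$. By Lemmas 4 and 5, this holds iff the grid version of $F_2$ has a third mode. It also holds iff the grid version of $F_3$ has a second mode.

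For hardness in (a), take a Boolean formula $\chi$. Let $\psi$ be a 3-CNF encoding, with auxiliary variables, of $\neg z_1\vee\chi$, where $z_1$ is new and $N=1$. Then $\psi$ is satisfiable, and $\mathcal F_\psi$ is nonempty iff $\chi$ is unsatisfiable. So the grid version of $F_1$ has a second mode iff $\chi$ is unsatisfiable.

For membership in (a), we give a short certificate that $X^*$ is the only mode. It consists of a chain
$$V=Z_0\supsetneq Z_1\supsetneq\dots\supsetneq Z_s=X^*,$$
whose steps satisfy the hypothesis of Lemma 1(b), together with such a chain for the energy with exchanged labels. Each step is checked by one graph cut. By Lemma 1(b), the first chain shows that every mode is contained in $X^*$. The second shows that every mode contains $X^*$.

Conversely, suppose that $X^*$ is the only mode. Iterating $\mathrm{down}$ from $V$ gives a chain of valid steps. By Lemma 1(b) and Corollary 1, its last set $Z$ satisfies $X^*\subseteq Z\subseteq\mathrm{settle}(V)=X^*$. The second chain is obtained in the same way. □

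**Corollary 2.** *Unless the polynomial hierarchy collapses to $\mathrm P^{\mathrm{NP}}$, no MAP-oracle algorithm does any of the following on all square 8-connected grids and for all $\delta$:*

*(a) for a graph-cut energy with at least two modes, return a mode $X\ne X^*$ with $\Delta(X)\le R^{1-\varepsilon}\Delta_2$, where $\varepsilon\in(0,1)$ is fixed;*

*(b) for a graph-cut energy, return any three modes whenever three exist;*

*(c) for an energy with one repulsive edge, return any two modes whenever two exist.*

*Proof.* In case (a), comparing $\Delta(X)$ with $R^{1-\varepsilon}T$ solves the problem of Theorem 7; we may decrease $\varepsilon$ to make it rational. In cases (b) and (c), an NP oracle checks whether the returned labelings are distinct modes, which solves the problems of Theorem 8(b) and (c). □

**Forbidden patterns.** Chen et al. (2013) observed that minimizing a submodular energy under forbidden patterns is NP-hard. Corollary 2 shows that this is not the only obstacle to extending their junction chain algorithm. An NP oracle can perform that minimization and can also find a better neighbor of a non-mode. So, unless the hierarchy collapses, the *number of rounds* is not polynomially bounded on grids, already for $M=2$. This holds for every rule that chooses sound patterns in polynomial time, even with MAP calls.

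**The role of the radius.** The lower bounds need $\delta$ to grow. For fixed $\delta$, modes can be recognized in polynomial time, so an NP oracle finds each next mode by binary search. On the other hand, Theorem 8 remains true under the restriction $\delta\le n^\eta$, for any fixed $\eta>0$. It suffices to enlarge the grid by uncoupled pixels that prefer the label $0$.

The instances of Theorem 7 have $\delta>\sqrt n$. They show that the exponent in Theorem 3 is optimal among guarantees that depend on $R$ alone. They do not exclude a better guarantee for small radii.

## 6 Conclusion

For graph-cut energies with the radius in the input, MAP calls deliver two modes and approximate the gap of the second within $n/(\delta+1)$. Unless the polynomial hierarchy collapses, one cannot lower the exponent of this factor, ask for a third mode, or admit a single repulsive edge. Under that assumption, the general reduction to MAP inference proposed by Chen et al. (2013) does not exist.

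Our embedding uses diagonal edges to let wires cross, so the case of binary attractive models on the 4-connected grid remains open. We also leave open the best approximation factor for each fixed $\delta$.

## Appendix A: Proof of Lemma 6

The argument follows Umans's idea of encoding a witness by its neighborhood in an expanding graph. We use the following consequence of Guruswami et al. (2009, Theorem 1.3), with their error parameter set to $1/2$.

> For every constant $\alpha>0$ and all $2\le K\le A$, there is a bipartite graph with left side $[A]$, left degree $d=O\big((\log A\log K)^{1+1/\alpha}\big)$ and right side $[N]$, where $N\le d^2K^{1+\alpha}$, in which any $K$ left vertices have at least $dK/2$ neighbors. The neighborhood $\Gamma(\pi)$ of a left vertex $\pi$ is computable in time polynomial in $\log A$.

**Parameters.** Let $\ell$ be the length of $\sigma$. By adding dummy variables, we may assume that $\ell$ exceeds any given constant. Take $A=2^{\ell+1}$, and regard the binary strings of length at most $\ell$ as left vertices. Put $\alpha=\varepsilon$ and $c_0=3+2/\varepsilon$. Choose an integer $c>(1+3c_0)/\varepsilon^2$, and set

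$$K=\ell^c,\qquad m=(\ell+1)d.$$

For large $\ell$ we have $K\le A$ and $d\le\ell^{c_0}$. So $N$ is polynomial in $\ell$, and

$$(m+2)(2N+6)^{1-\varepsilon}=O\big(\ell^{1+3c_0}K^{1-\varepsilon^2}\big)<K/2. \tag{10}$$

Expansion gives $N\ge K/2$, and hence $m<N$.

**The family.** Let $\mathrm{code}(\sigma)$ be the union of $\Gamma(\pi)$ over all prefixes $\pi$ of $\sigma$, including $\sigma$ itself. It is nonempty and has at most $m$ elements. Call $\sigma$ *good* if $\varphi(\sigma,\tau)$ holds for all $\tau$. Define

$$\mathcal G=\{S\subseteq[N]:\ |S|\ge K/2,\ \text{ or }\ S\supseteq\mathrm{code}(\sigma)\text{ for some good }\sigma\}.$$

This family is closed under supersets, contains $[N]$, and does not contain $\emptyset$. If $\Phi$ is true, it has a member of size at most $m$. If $\Phi$ is false, all its members have size at least $K/2$. By (10), it remains to find $\psi$ with $\mathcal F_\psi=\mathcal G$.

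**The formula.** We claim that $S\notin\mathcal G$ has a certificate checkable in polynomial time. First check that $|S|<K/2$. By expansion, fewer than $K$ strings $\pi$ then satisfy $\Gamma(\pi)\subseteq S$. We can therefore list all $\sigma$ with $\mathrm{code}(\sigma)\subseteq S$ in polynomial time: extend prefixes one bit at a time, and discard each $\pi$ with $\Gamma(\pi)\not\subseteq S$. The certificate supplies, for each of the fewer than $K$ listed strings $\sigma$, an assignment $\tau$ that falsifies $\varphi(\sigma,\tau)$.

The Cook–Levin construction now gives, in polynomial time, a 3-CNF formula $\psi(z,y)$ with the following property. When $z$ is the indicator vector of $S$, the formula is satisfiable in $y$ iff $S\notin\mathcal G$. Thus $S\in\mathcal F_\psi$ iff every superset of $S$ lies in $\mathcal G$, which holds iff $S\in\mathcal G$. Finally, $\psi$ is satisfiable because $\emptyset\notin\mathcal G$. □
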